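# Exact Constants and a Critical Depth for Training-Time Scaling in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a deep linear network trained on a power-law task decays as a power of training time. For a single output, Watanabe, Karakida and Teramae (2026) determined this decay up to constant factors, and found that on difficult tasks every added layer improves the exponent. We strengthen their theorem in two ways. First, we obtain the exact leading term of the loss in all three task regimes, together with the limiting shape of the residual across eigenmodes. The proof includes an optimal comparison between deep and one-layer learning curves that holds for every spectrum. Second, we determine the learning curve of difficult tasks with many outputs, up to constants independent of their number. Here the conclusion changes. If the output strengths decay as $j^{-\gamma}$ and the task exponent is $p<1$, the decay exponent improves with depth only up to the critical depth $1+(\gamma-1)/p$.

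## 1 Introduction

Learning curves of neural networks are often close to power laws (Kaplan et al., 2020). To predict such a curve one needs its exponent and its prefactor. To choose an architecture one needs to know how both respond to depth.

Deep linear networks are the simplest models in which this question can be posed. Watanabe, Karakida and Teramae (2026), cited below as WKT, studied networks with $L$ layers and one output, on tasks whose difficulty is measured by an exponent $p$. With $\bar t$ denoting the time since escape from a small initialization, their main theorem states that

$$
\mathcal L\asymp
\begin{cases}
\bar t^{-pL/[1+p(L-1)]},&p<1,\\
\bar t^{-1}(\log \bar t)^{-(L-1)/L},&p=1,\\
\bar t^{-p},&p>1.
\end{cases}\tag{1}
$$

Two questions remain. First, (1) neither identifies a prefactor nor shows that one exists, since it allows the rescaled loss to oscillate forever. Second, the acceleration for $p<1$ is driven by one growing scalar, the norm of the predictor. With several outputs this scalar becomes a matrix whose eigenvectors move, and different output directions learn at different speeds.

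This paper addresses both questions. Its contributions are the following.

- **The prefactor exists and is explicit.** We replace $\asymp$ in (1) by an asymptotic equality in all three regimes (Theorem 4.3). On difficult tasks, the residual converges to a confluent hypergeometric profile in which learned modes overshoot their targets.
- **Depth is a change of clock on every spectrum.** For the balanced flow from the origin, the loss at reparameterized time $\tau$ lies between the one-layer losses at times $L\tau$ and $\tau$. Both bounds are optimal (Theorem 4.1).
- **Many outputs create a critical depth.** We determine the loss on difficult vector-valued tasks, uniformly in the number of outputs (Theorem 5.3). For output strengths $j^{-\gamma}$, the exponent is $1-(1-p)/\min\{\gamma,\,1+p(L-1)\}$ (Corollary 5.4).

## 2 Related Work

**Spectral Learning Curves.** For a fixed kernel, Velikanov and Yarotsky (2021) computed the leading term of the loss, including its constant. Bordelon, Atanasov and Pehlevan (2025) derived the exponent $2p/(1+p)$ for a two-layer model by mean-field methods, and Bordelon and Pehlevan (2025) considered greater depths. The closest work is WKT. We use their rescaled predictor and clocks, and their order-of-magnitude estimates are inputs to Theorem 4.3. The multi-output results use none of their estimates. The idea that a power-law distribution of subtasks can set a scaling exponent appears in Michaud et al. (2023).

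**Dynamics of Deep Linear Networks.** Arora, Cohen and Hazan (2018) derived the end-to-end dynamics from conservation of the layer imbalances. With one output and balanced layers, these dynamics are a time-warped mirror flow (Azulay et al., 2021; Kunin et al., 2024; Vega et al., 2026). A mirror flow for least squares is also the gradient flow of a convex dual function (Jin and Wang, 2022; Apidopoulos et al., 2023), and this is the idea behind Lemma B.1.

Solvable multi-output analyses usually rely on whitened or commuting covariances and aligned weights (Saxe et al., 2014; Gidel et al., 2019). We assume neither. Our lower bound on the singular values of the layers follows the approach through conservation laws of Min et al. (2021).

## 3 Problem Setup

**Notation.** The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $f\sim g$ means $f/g\to1$. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and use $\preceq$ for the positive semidefinite order.

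**Data distribution.** Inputs have covariance $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$, and labels are $Bx$ with $B\in\mathbb R^{m\times d}$. For $m=1$ we write $\beta=B^\top$. The *power-law task* is

$$
\lambda_i=c_\lambda i^{-a},\qquad \beta_i=c_\beta i^{-b},\qquad p=\frac{a+2b-1}{a}>0,\tag{2}
$$

with $a,c_\lambda,c_\beta>0$. It is called difficult when $p<1$. We set

$$
c_\nu=\frac{c_\lambda^{1-p}c_\beta^2}{ap},\qquad \chi=1+p(L-1),\qquad q=\frac{pL}{\chi}=1-\frac{1-p}{\chi}.
$$

**Model.** The predictor is $\Theta=W_L\cdots W_1$, where $L\ge2$, $W_k\in\mathbb R^{n_k\times n_{k-1}}$, $n_0=d$ and $n_L=m$. We abbreviate $W_{j:k}=W_j\cdots W_k$, and empty products are identities. For $m=1$ we put $\theta=\Theta^\top$ and $\sigma=\|\theta\|^{1/L}$.

**Training algorithm and initialization.** The loss is $\mathcal L=\frac12\|(B-\Theta)\Sigma^{1/2}\|_F^2$, and gradient flow reads

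$$
\dot W_k=W_{L:k+1}^\top G\,W_{k-1:1}^\top,\qquad G=(B-\Theta)\Sigma .
$$

It conserves each imbalance $W_{k+1}^\top W_{k+1}-W_kW_k^\top$. *Gaussian initialization of scale $s$* means independent $\mathcal N(0,s^2/n_{k-1})$ entries in $W_k(0)$, with $n_k\asymp d$ for $k<L$.

## 4 Exact Training-Time Scaling for a Single Output

Throughout this section $m=1$.

**Overview of the analysis.** We first study a reference flow that carries no trace of the initialization (Section 4.1). We then show that on power-law tasks it approaches a self-similar solution (Section 4.2). Finally, we transfer this limit to the network and return to training time (Section 4.3).

### 4.1 Comparison with One Layer on an Arbitrary Spectrum

Following WKT, define

$$
z=\sigma^{1-L}\theta,\qquad u(t)=\int_0^t\sigma^{L-1},\qquad \tau(t)=\int_0^t\sigma^{2(L-1)}.
$$

Primes denote derivatives in $u$. When the imbalances vanish,

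$$
z'=\Sigma\big(\beta-\|z\|^{L-1}z\big).\tag{3}
$$

The *reference flow* $z_*$ is the solution of (3) with $z_*(0)=0$. Put $\sigma_*=\|z_*\|$, $\theta_*=\sigma_*^{L-1}z_*$ and $\tau_*(u)=\int_0^u\sigma_*^{L-1}$. Let $\mathcal L_*(T)$ be the loss of $\theta_*$ when $\tau_*=T$. A one-layer model started at zero has loss

$$
\mathcal L_1(T)=\tfrac12\|e^{-T\Sigma}\beta\|_\Sigma^2 .
$$

**Theorem 4.1 (Optimal comparison).** For every $\Sigma\succ0$, $\beta\ne0$ and $T\ge0$,

$$
\mathcal L_1(LT)\le\mathcal L_*(T)\le\mathcal L_1(T).
$$

At the same time, $\|\theta_*\|$ lies between $\|(I-e^{-T\Sigma})\beta\|$ and $L$ times this quantity.

The proof is in Appendix A. The lower bound on the loss is an equality when $\Sigma$ is a multiple of the identity. The upper bound is asymptotically attained on power-law tasks with $p\ge1$, by the next result.

### 4.2 The Limiting Spectral Profile

Define

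$$
\kappa=\frac{(L-1)\max\{1-p,0\}}{2L},\qquad F(x)=1-x\int_0^1e^{-x(1-y)}y^{-\kappa}\,dy .
$$

Thus $F(x)={}_1F_1(1;1-\kappa;-x)$. For $p\ge1$ it equals $e^{-x}$. For $p<1$ it behaves like $-\kappa/x$ at infinity. Set

$$
I_0=p\int_0^\infty(1-F(x))^2x^{p-2}dx\quad(p<1),\qquad I_1=p\int_0^\infty F(x)^2x^{p-1}dx,
$$

$$
S(T)=\begin{cases}c_\nu I_0T^{1-p},&p<1,\\ c_\nu\log T,&p=1,\\ \|\beta\|^2,&p>1.\end{cases}
$$

**Proposition 4.2 (Self-similar limit).** Consider the task (2), and let $T,d\to\infty$ with $T=o(d^a)$. At $\tau_*=T$,

$$
\|\theta_*\|^2\sim S(T),\qquad \mathcal L_*(T)\sim\tfrac12c_\nu I_1T^{-p},\qquad \|\beta-\theta_*-F(T\Sigma)\beta\|_\Sigma^2=o(T^{-p}).
$$

See Appendix C.1 for the proof. The negative tail of $F$ means that, on difficult tasks, modes that have been learned exceed their targets.

### 4.3 Exact Loss in Training Time

The small-initialization condition of WKT (their Assumption B.1) is

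$$
s^2\le\delta\cdot\begin{cases}1,&p<1,\\ (\log d)^{-(L-1)/L},&p=1,\\ d^{-a(p-1)},&p>1.\end{cases}\tag{4}
$$

Fix $\tau_{\rm e}>0$, define $t_{\rm e}$ by $\tau(t_{\rm e})=\tau_{\rm e}$, and put $\bar t=t-t_{\rm e}$. Let

$$
\mathcal L_\infty(\bar t)=
\begin{cases}
\dfrac{c_\nu I_1}{2}\Big(\dfrac{\chi}{L}\,(c_\nu I_0)^{(L-1)/L}\;\bar t\Big)^{-q},&p<1,\\[2mm]
\dfrac{c_\nu^{1/L}}{4}\;\bar t^{-1}(\log\bar t)^{-(L-1)/L},&p=1,\\[2mm]
\dfrac{c_\nu\Gamma(p+1)}{2}\Big(2\|\beta\|^{2(L-1)/L}\;\bar t\Big)^{-p},&p>1.
\end{cases}
$$

**Theorem 4.3 (Exact training-time law).** Consider the task (2). For every $\eta>0$ there is $\delta>0$ with the following property. Take Gaussian initialization satisfying (4), or take $s=1$ if $p<1$. For all large $d$, with probability at least $1-Ce^{-cd}$, every $t$ with $\bar t\ge1/\delta$ and $\tau(t)\le\delta d^a$ satisfies

$$
\Big|\frac{\mathcal L(t)}{\mathcal L_\infty(\bar t)}-1\Big|\le\eta,\qquad \big\|\beta-\theta(t)-F(\tau(t)\Sigma)\beta\big\|_\Sigma^2\le\eta\,\mathcal L(t).
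$$

The proof is in Appendix C.2. Taking $\eta=1/2$ gives back Theorem 4.5 and Corollary 5.1 of WKT. The prefactor does not depend on the widths. On difficult tasks it is also the same for small and standard initialization.

## 5 Multiple Outputs and a Critical Depth for Difficult Tasks

Now let $m$ be arbitrary and $0<p<1$. We describe the task through the matrix

$$
M(\tau)=B\Sigma(I+\tau\Sigma)^{-1}B^\top ,
$$

where $\tau$ is now a free parameter. For the task (2), $M(\tau)\asymp\tau^{-p}$ when $1\le\tau\le d^a$.

With several outputs, the scalar prefactor becomes a matrix $A\succeq0$. We normalize $\operatorname{tr}A=1$ and call its eigenvalues $\alpha_1\ge\dots\ge\alpha_m$ the *output strengths*. Put

$$
\varphi(x)=\min\{x,x^{1/\chi}\},\qquad \Lambda(t)=\sum_{j=1}^m\varphi(\alpha_jt^{1-p}).
$$

The next two assumptions have parameters $C_0\ge1$, $\epsilon>0$ and $1\le\tau_0\le\tau_1$.

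**Assumption 5.1 (Task).** We have $\|B\Sigma^{1/2}\|_F\le C_0$. For each $\tau\in[\tau_0,\tau_1]$ there is $E_\tau\succeq0$ with $\operatorname{tr}E_\tau\le\epsilon\Lambda(\tau)/\tau$ and

$$
C_0^{-1}\tau^{-p}A-E_\tau\preceq M(\tau)\preceq C_0\tau^{-p}A+E_\tau .
$$

**Assumption 5.2 (Initialization).** For all $k$, $\|W_k(0)W_k(0)^\top-I\|_{\rm op}\le\epsilon$. Moreover $\|\Theta(0)\Sigma^{1/2}\|_F\le1/\tau_1$, and some orthogonal projector $\Pi$ on $\mathbb R^d$ satisfies

$$
\|W_1(0)\Pi\|_{\rm op}\le\epsilon,\qquad \|\Sigma^{1/2}(I-\Pi)\|_{\rm op}\le1/\tau_1 .
$$

Standard Gaussian initialization satisfies Assumption 5.2 when the widths shrink by a fixed ratio from layer to layer, as in the corollary below.

**Theorem 5.3 (Multi-output training-time law).** There are $\epsilon,c>0$, depending only on $(p,L,C_0)$, and $t_0$, depending also on $\tau_0$, such that Assumptions 5.1 and 5.2 imply

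$$
\mathcal L(t)\asymp\frac{\Lambda(t)}{t}=\sum_{j=1}^m\min\big\{\alpha_jt^{-p},\ \alpha_j^{1/\chi}t^{-q}\big\}\qquad\text{for }t_0\le t\le c\,\tau_1^{1/L}.
$$

The comparison constants depend only on $(p,L,C_0)$.

The proof is in Appendix D. For $m=1$ this is the first line of (1). An output contributes at the accelerated rate once $\alpha_jt^{1-p}\ge1$. When all outputs have reached this point, the loss is of order $\operatorname{tr}(A^{1/\chi})\,t^{-q}$.

This trace need not stay bounded as $m$ grows. When it diverges, the exponent changes.

**Corollary 5.4 (Critical depth).** Let $\lambda_i,\beta_i$ be as in (2) with $0\le b<1/2$, so that $p<1$. Fix $\gamma>1$ and $0<\mu<\min\{a,1\}$. Take $m=\lceil d^\mu\rceil$, $\alpha_j\propto j^{-\gamma}$, and

$$
B_{ji}=\pm\sqrt{\alpha_j}\,\beta_i
$$

with independent uniform signs. There is $\rho>0$ such that the following holds for Gaussian initialization with $s=1$ and $n_k\le\rho\,n_{k-1}$.

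For every $\eta>0$ there are $t_0,c>0$ such that, for all large $d$, with probability at least $1-\eta$, uniformly for $t_0\le t\le d^{\,c}$,

$$
\mathcal L(t)\asymp\begin{cases}
t^{-pL/[1+p(L-1)]},&L<L_{\rm c},\\
t^{-1+(1-p)/\gamma}\log t,&L=L_{\rm c},\\
t^{-1+(1-p)/\gamma},&L>L_{\rm c},
\end{cases}
\qquad L_{\rm c}=1+\frac{\gamma-1}{p}.
$$

Each output here is the task (2), up to signs and scale. For example, take $p=1/2$ and $\gamma=2$. The single-output exponents for $L=2,3,4,5$ are $2/3,\ 3/4,\ 4/5,\ 5/6$. With many outputs they are $2/3,\ 3/4,\ 3/4,\ 3/4$. Beyond the critical depth, the loss is dominated by the outputs that are only beginning to accelerate.

## 6 Conclusion

For one output, we identified the leading term of the learning curve and the limiting residual profile. For many outputs, we showed that the benefit of depth depends on the distribution of output strengths and can end at a finite depth.

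All results concern population gradient flow on linear networks. For $p\ge1$, Theorem 4.3 retains the small initialization of WKT. The multi-output law is proved only up to constants and only for $p<1$. Under Gaussian initialization it requires tapered widths, and we have not optimized its time window. Its exact prefactor remains open.

## A The Reference Flow on an Arbitrary Spectrum

Let $\Psi(z)=\|z\|^{L+1}/(L+1)$, so that $\theta=\nabla\Psi(z)$. Its Hessian is

$$
H(z)=\|z\|^{L-1}I+(L-1)\|z\|^{L-3}zz^\top,\qquad H(0)=0 .
$$

Write $g=\Sigma(\beta-\theta)$ and $\nu=\sum_i\lambda_i\beta_i^2\delta_{\lambda_i}$.

In this appendix all quantities belong to the reference flow, and we omit the stars. The loss is nonincreasing, so $g=z'$ is bounded and the flow is global. Since $g'=-\Sigma H(z)g$ and $g(0)\neq0$, the vector $g$ never vanishes.

Variation of constants gives $z_i=\lambda_i\beta_i\phi(\lambda_i)$ and $\beta_i-\theta_i=\beta_iR(\lambda_i)$, where

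$$
\phi(\lambda)=\int_0^ue^{-\lambda(\tau(u)-\tau(v))}dv,\qquad R(\lambda)=1-\lambda\sigma^{L-1}\phi(\lambda).
$$

In particular $\sigma>0$ for $u>0$. Regard $h=\sigma^{1-L}=du/d\tau$ as a function of $\tau$. Then

$$
\phi(\lambda)=\int_0^\tau e^{-\lambda w}h(\tau-w)\,dw,\qquad \sigma^2=\int\lambda\phi^2d\nu,\qquad \sigma\sigma'=\int\lambda\phi R\,d\nu.\tag{5}
$$

**Lemma A.1.** Fix $u>0$ and $\omega\ge0$, and suppose that $\sigma$ is nondecreasing on $[0,u]$. At time $u$, the function $R-\omega\phi$ has the sign of a strictly decreasing function of $\lambda$. This holds on $(0,\infty)$, and on $[0,\infty)$ if $\omega>0$.

Consequently, if $\int\lambda\phi(R-\omega\phi)\,d\nu\ge0$, then $\int k\,\lambda\phi(R-\omega\phi)\,d\nu\ge0$ for every nonincreasing $k\ge0$ on the support of $\nu$.

**Proof.** With $h=h(\tau)$, (5) gives

$$
\frac{e^{\lambda\tau}h\,(R-\omega\phi)}{\lambda+\omega h}=\int_0^\infty e^{\lambda(\tau-w)}\big[he^{-\omega hw}-h(\tau-w)\mathbf 1_{w<\tau}\big]dw .
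$$

The bracket is nonpositive for $w<\tau$ and positive for $w>\tau$. The right side is therefore strictly decreasing in $\lambda$.

For the consequence, choose a constant $k_0\ge0$ with $(k-k_0)(R-\omega\phi)\ge0$ on the support of $\nu$, and integrate against $\lambda\phi\,d\nu$. ∎

**Lemma A.2.** The function $\sigma(u)$ is increasing and $\sigma(u)/u$ is nonincreasing. Moreover,

$$
1-e^{-\lambda\tau}\le1-R\le L(1-e^{-\lambda\tau}),\tag{6}
$$

$$
|R|\le\frac{4L^3}{1+\lambda\tau},\qquad \|g\|\le\frac{2L^2\sigma}{u}.\tag{7}
$$

**Proof.**

**Step 1: Monotonicity.** The quantity $\langle z,g\rangle=\sigma\sigma'$ is positive for small $u>0$. Suppose that it has a first zero. There $H(z)g=\sigma^{L-1}g$, so

$$
\langle z,g\rangle'=\|g\|^2-\sigma^{L-1}\int\lambda^2\phi R\,d\nu .
$$

Lemma A.1 with $\omega=0$ and $k(\lambda)=\max_i\lambda_i-\lambda$ shows that the integral is nonpositive. The derivative is then positive, which is impossible at a first zero.

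Next take $\omega=1/u$. At $\lambda=0$ we have $R=1$ and $\phi=u$, so Lemma A.1 gives $R\le\phi/u$ for all $\lambda\ge0$. By (5), $\sigma'\le\sigma/u$. Hence

$$
u\sigma^{L-1}/L\le\tau\le u\sigma^{L-1}.
$$

**Step 2: Proof of (6).** By (5),

$$
1-R=\lambda\int_0^\tau e^{-\lambda w}\,\frac{h(\tau-w)}{h(\tau)}\,dw .
$$

The ratio is at least $1$, is increasing in $w$, and has mean $u\sigma^{L-1}/\tau\le L$. The lower bound is immediate. The upper bound is Chebyshev's integral inequality for oppositely monotone functions.

**Step 3: Proof of (7).** Put $\Delta=\tau(u)-\tau(v)$. Then

$$
R=e^{-\lambda\tau}-\lambda\int_0^ue^{-\lambda\Delta}\big(\sigma(u)^{L-1}-\sigma(v)^{L-1}\big)dv .
$$

Since $\sigma(v)\ge\sigma(u)v/u$ for $v\le u$,

$$
\frac{L\Delta}{u}\ge\sigma(u)^{L-1}\big(1-(v/u)^L\big)\ge\sigma(u)^{L-1}-\sigma(v)^{L-1}.
$$

Using $xe^{-x}\le e^{-x/2}$ and then (6), we get $-R\le L\phi(\lambda/2)/u\le2L^2\phi(\lambda)/u$. With Step 1, this gives $|R|\le2L^2\phi/u$, and hence the bound on $g$. Finally, (6) and $\tau\le u\sigma^{L-1}$ give $\phi/u\le2L/(1+\lambda\tau)$. ∎

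**Proof of Theorem 4.1.** The norm bounds follow from (6). Index $R$ and $\phi$ by $\tau$, and let $\omega=\sigma'/\sigma\in(0,1/u]$. Since $d\theta/d\tau=g+(L-1)\omega z$,

$$
\partial_\tau R=-\lambda R-(L-1)\omega\lambda\phi=-L\lambda R+(L-1)\lambda(R-\omega\phi).\tag{8}
$$

**Step 1: Upper bound.** The first form of (8) gives

$$
R_T=e^{-\lambda T}-(L-1)\int_0^T\omega\,\lambda\phi_T\,k_\tau\,d\tau,\qquad k_\tau(\lambda)=\frac{e^{-\lambda(T-\tau)}\phi_\tau}{\phi_T}.
$$

The function $k_\tau$ is nonincreasing, because

$$
\frac1{k_\tau(\lambda)}=1+\frac{\int_\tau^Te^{\lambda(v-\tau)}h(v)\,dv}{\int_0^\tau e^{\lambda(v-\tau)}h(v)\,dv}.
$$

Also $\int\lambda\phi_TR_T\,d\nu>0$. Lemma A.1 at time $T$, with parameter zero, gives $\int k_\tau\lambda\phi_TR_T\,d\nu\ge0$. Hence $\int R_T^2\,d\nu\le\int R_Te^{-\lambda T}d\nu$. Cauchy–Schwarz now yields $\mathcal L_*(T)\le\mathcal L_1(T)$.

**Step 2: Lower bound.** The second form of (8) gives

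$$
e^{-L\lambda T}R_T=e^{-2L\lambda T}+(L-1)\int_0^T\tilde k_\tau\,\lambda\phi_\tau(R_\tau-\omega\phi_\tau)\,d\tau,\qquad \tilde k_\tau=\frac{e^{-L\lambda(2T-\tau)}}{\phi_\tau}.
$$

By (5) and $L(2T-\tau)\ge\tau$, the function $1/\tilde k_\tau$ is increasing in $\lambda$. Also by (5), $\int\lambda\phi_\tau(R_\tau-\omega\phi_\tau)\,d\nu=0$. Lemma A.1 gives $\int e^{-L\lambda T}R_T\,d\nu\ge\int e^{-2L\lambda T}d\nu$. Cauchy–Schwarz yields $\mathcal L_*(T)\ge\mathcal L_1(LT)$. ∎

## B From the Network to the Reference Flow

### B.1 Stability of the Reference Flow

In this subsection constants depend only on $L$. Put $\psi_r(x)=(r+x)^{L-1}x^2$, and let

$$
D_\Psi(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle .
$$

For $r=\|x\|$, and also for $r=\|y\|$,

$$
D_\Psi(x,y)\asymp\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle\asymp\psi_r(\|x-y\|).\tag{9}
$$

To see this, integrate $H$ along the segment from $y$ to $x$. On a quarter of the segment the norm is at least $\frac12\max\{\|x\|,\|y\|\}$. By homogeneity, we also have

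$$
\|H(x)-H(y)\|_{\rm op}\lesssim\max\{\|x\|,\|y\|\}^{L-2}\|x-y\| .
$$

The first lemma says that a nearly self-consistent guess for $\sigma_*$ is nearly correct.

**Lemma B.1.** Let $\varsigma\ge0$ be continuous on $[0,U]$. Let $\xi'=\Sigma(\beta-\varsigma^{L-1}\xi)$ with $\xi(0)=0$, and put $\zeta=\big|\varsigma-\|\xi\|\big|$. For either choice $r=\sigma_*$ or $r=\|\xi\|$,

$$
\int_0^U\psi_r(\|\xi-z_*\|)\,du\lesssim\int_0^U\psi_r(\zeta)\,du .
$$

**Proof.** Let $D=\|\xi-z_*\|$ and $Y=\frac12\|\Sigma^{-1/2}(\xi-z_*)\|^2$. We have $\|\varsigma^{L-1}\xi-\nabla\Psi(\xi)\|\lesssim(\|\xi\|+\zeta)^{L-1}\zeta$. By (9),

$$
Y'=-\langle\xi-z_*,\ \varsigma^{L-1}\xi-\nabla\Psi(z_*)\rangle\le-c\,\psi_r(D)+C(r+D+\zeta)^{L-1}\zeta D .
$$

If $D$ exceeds a large constant multiple of $\zeta$, the last term is at most $\frac c2\psi_r(D)$. Otherwise it is $O(\psi_r(\zeta))$. Integrate, using $Y(0)=0\le Y(U)$. ∎

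**Lemma B.2.** If $z'=\Sigma(\beta-\nabla\Psi(z))+f$ on $[0,U]$, then

$$
\|z(U)-z_*(U)\|\lesssim Z:=\|z(0)\|+\int_0^U\|f\|\,du .
$$

**Proof.** We may assume $Z>0$. Take $\varsigma=\|z\|$ in Lemma B.1. Since $(z-\xi)'=-\varsigma^{L-1}\Sigma(z-\xi)+f$, we have $\zeta\le\|z-\xi\|\le Z$.

Put $\mathcal B=D_\Psi(z,z_*)$ and $\psi_0=\psi_{\sigma_*(U)}(Z)$. Lemma B.1, (9) and the monotonicity of $\sigma_*$ give $\int_0^U\mathcal B\lesssim U\psi_0$. Hence $\mathcal B(u_1)\lesssim\psi_0$ for some $u_1\in[U/2,U]$.

With $\theta=\nabla\Psi(z)$, differentiation gives

$$
\mathcal B'=-\|\theta-\theta_*\|_\Sigma^2+\langle\theta-\theta_*-H(z_*)(z-z_*),\,g_*\rangle+\langle\theta-\theta_*,f\rangle .
$$

Let $D=\|z-z_*\|$. By (7), the middle term is at most $C(\sigma_*+D)^{L-2}D^2\sigma_*/u\lesssim\mathcal B/u$. For the last term,

$$
Z\|\theta-\theta_*\|\lesssim(\sigma_*+D)^{L-1}DZ\lesssim\mathcal B+\psi_0 .
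$$

Thus $\mathcal B'\le C(u^{-1}+\|f\|/Z)(\mathcal B+\psi_0)$. Grönwall's inequality on $[u_1,U]$ gives $\mathcal B(U)\lesssim\psi_0$, so $D(U)\lesssim Z$ by (9). ∎

### B.2 Gaussian Initialization

We use the following results of WKT. They are contained in their Propositions A.4, B.2, E.1 and E.6, Lemmas A.5 and B.7, and Corollaries B.3, D.3 and D.4.

Consider the task (2). Assume (4) with $\delta$ small, or assume $p<1$ and $s=1$. There is $c_0>0$ such that, for large $d$, with probability at least $1-Ce^{-cd}$, the following hold for $\tau\le c_0d^a$. The constants are independent of $d$ and $s$.

- **(W1)** $\sigma(0)\asymp s$. Also $\|\theta\|\gtrsim s^L+\tau$ for $\tau\le2$, and $\|\theta\|^2\gtrsim S(\tau)$ for $\tau\ge2$.
- **(W2)** $\mathcal L\lesssim(1+\tau)^{-p}$.
- **(W3)** $\theta'=Kg$, where $K\succeq c\sigma^{L-1}I$ and $\|K-H(z)\|_{\rm op}\lesssim s^2\sigma^{L-3}$.

**Proposition B.3.** On this event and in this window, at equal values of $u$,

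$$
\|z-z_*\|\lesssim s,\qquad \sigma\asymp\bar\sigma:=s+\sigma_*,\qquad \|\theta-\theta_*\|_\Sigma^2\lesssim s^2\bar\sigma^{L-1}/u .
$$

**Proof.**

**Step 1: The rescaled predictor.** By (W3), $z'=H(z)^{-1}Kg=g+f$, where

$$
\|f\|\,du\lesssim s^2\sigma^{-L-1}\|g\|\,d\tau .
$$

We sum over dyadic intervals, as in WKT. On $\tau\le2$ the vector $g$ is bounded, and (W1) gives a contribution $O(s)$.

On $2^j\le\tau\le2^{j+1}$, we use $-d\mathcal L/d\tau\gtrsim\|g\|^2$, Cauchy–Schwarz and (W2) to get $\int\|g\|\,d\tau\lesssim2^{j(1-p)/2}$. For $p<1$, $p=1$ and $p>1$ respectively, this interval therefore contributes at most a constant times

$$
s^22^{-j(1-p)/(2L)},\qquad s^2j^{-(L+1)/(2L)},\qquad s^22^{-j(p-1)/2}.
$$

The sum over $1\le j\lesssim\log d$ is $O(s)$, by (4) in the case $p=1$. Lemma B.2 gives the first claim. The second follows because $\sigma\gtrsim s$.

**Step 2: The prediction error.** Let $X=\|\theta-\theta_*\|_\Sigma^2$ and $w=g-g_*=-\Sigma(\theta-\theta_*)$. Then

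$$
\tfrac12X'=-\langle w,Kw\rangle-\langle w,(K-H(z_*))g_*\rangle .
$$

Step 1 and (W3) give $\|K-H(z_*)\|_{\rm op}\lesssim s\bar\sigma^{L-2}$. They also give

$$
X\le\|\theta-\theta_*\|\,\|w\|\lesssim s\bar\sigma^{L-1}\|w\| .
$$

Using (7), we obtain

$$
(u^2X)'\le\bar\sigma^{L-1}\big(Csu\|w\|-cu^2\|w\|^2\big)\le Cs^2\bar\sigma^{L-1}.
$$

Integrate, using that $\bar\sigma$ is increasing. ∎

## C Exact Asymptotics

### C.1 Proof of Proposition 4.2

Let $\nu_T$ be the image of $T^p\nu$ under $\lambda\mapsto\lambda T$. Comparing sums with integrals shows that $\nu_T([0,x])\le Cx^p$ for all $x$, $T$ and $d$. It also shows that $\nu_T([0,x])\to c_\nu x^p$ in the stated limit. Hence

$$
\int k\,d\nu_T\to c_\nu\,p\int_0^\infty k(x)x^{p-1}dx\tag{10}
$$

for every continuous $k$ with $|k(x)|\lesssim(1+x)^{-r}$ and $r>p$. For such $k$, the contribution of $x>X$ tends to zero uniformly as $X\to\infty$.

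**Step 1: A self-similar guess.** Set

$$
\varsigma_0=S(T)^{1/(2L)},\qquad U=\frac{T}{(1-\kappa)\varsigma_0^{L-1}},\qquad y=\Big(\frac uU\Big)^{1/(1-\kappa)},\qquad \varsigma^{L-1}=\varsigma_0^{L-1}y^\kappa .
$$

Then $\int_0^u\varsigma^{L-1}=yT$. The solution $\xi$ in Lemma B.1 satisfies $\varsigma^{L-1}\xi_i=\beta_i(1-F(\lambda_iyT))$, so

$$
\frac{\|\xi\|^2}{\varsigma^2}=\frac{\sum_i\beta_i^2\big(1-F(\lambda_iyT)\big)^2}{S(T)\,y^{\max\{1-p,0\}}}.
$$

This ratio is uniformly bounded for $0<u\le2U$, and it tends to $1$ for each fixed $y>0$:

- For $p<1$, the numerator is $(yT)^{1-p}\int(1-F(x))^2x^{-1}d\nu_{yT}$. Use (10), the bound on $\nu_{yT}([0,x])$, and $0\le1-F(x)\lesssim\min\{x,1\}$.
- For $p=1$, the numerator is increasing in $y$, and equals $c_\beta^2\sum_{i\le T^{1/a}}i^{-1}+O(1)$ for fixed $y$.
- For $p>1$, use dominated convergence.

**Step 2: The norm.** Apply Lemma B.1 with $r=\|\xi\|$. By Step 1 and dominated convergence,

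$$
\int_0^{2U}|\sigma_*-\varsigma|^{L+1}du=o(U\varsigma_0^{L+1}).
$$

The function $w\mapsto\sigma_*(wU)/\varsigma_0$ is monotone, and $\varsigma(wU)/\varsigma_0$ is a fixed continuous function of $w$. The convergence is therefore locally uniform on $0<w<2$.

Integrating gives $\tau_*(wU)/T\to w^{1/(1-\kappa)}$. Thus $\tau_*=T$ is reached at $u\sim U$, and there $\|\theta_*\|^2\sim S(T)$. With $h$ as in Appendix A, we also get $h(yT)/h(T)\to y^{-\kappa}$ for $0<y\le1$.

**Step 3: The residual.** At $\tau_*=T$,

$$
R(x/T)=1-x\int_0^1e^{-x(1-y)}\frac{h(yT)}{h(T)}\,dy,\qquad \int_0^1\frac{h(yT)}{h(T)}\,dy=\frac{u\sigma_*^{L-1}}{T}\to\frac1{1-\kappa}.
$$

By Scheffé's lemma, $h(yT)/h(T)\to y^{-\kappa}$ in $L^1(0,1)$. Hence $R(x/T)\to F(x)$ uniformly on bounded sets.

It remains to control large $x$. For $p<1$, (7) bounds both $|R(x/T)|$ and $|F(x)|$ by $C/(1+x)$, which suffices. For $p\ge1$, Theorem 4.1 gives $\int R(x/T)^2d\nu_T\le\int F^2d\nu_T$. Subtracting the integrals over $[0,X]$ yields

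$$
\int_{x>X}R(x/T)^2d\nu_T\le\int_{x>X}F^2d\nu_T+o(1).
$$

In both cases $\int(R(x/T)-F(x))^2d\nu_T\to0$. This is the last claim of the proposition. The formula for the loss follows from it and (10). ∎

### C.2 Proof of Theorem 4.3

Work on the event of Appendix B.2. It suffices to show that both relative errors tend to zero along every admissible sequence with $\delta\to0$ and $d\to\infty$. Put $u=u(t)$ and $T=\tau_*(u)$.

**Step 1: The clocks.** We have $\sigma_*(v)\le v\|\Sigma\beta\|$ and $\sigma_*(1)\ge\lambda_1\beta_1e^{-\lambda_1\tau_*(1)}$. Hence $\sigma_*(1)\asymp1$.

Since $\tau=\int\sigma^{L-1}du$, Lemma A.2 and Proposition B.3 give $u(t_{\rm e})\asymp1$. They also give $\sigma\asymp\sigma_*\gtrsim1$ after $t_{\rm e}$. Therefore $\bar t\lesssim u\lesssim T\asymp\tau(t)$, so $T\to\infty$ and $T=o(d^a)$.

Next, $|\sigma/\sigma_*-1|\lesssim s/\sigma_*$, and either $s\to0$ or $p<1$. Together with Proposition 4.2, this shows the following. For every $\eta'>0$ there is $T_0$ such that, eventually along the sequence, both $\sigma/\sigma_*$ and $\sigma_*^{2L}/S(\tau_*)$ are within $\eta'$ of $1$ for $T_0\le\tau_*\le T$.

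The range $\tau_*\le T_0$ contributes $O(1)$ to $\tau(t)$ and to $\bar t$. Consequently $\tau(t)\sim T$, and

$$
\bar t=\int_{\tau_*(u(t_{\rm e}))}^T(\sigma\sigma_*)^{1-L}d\tau_*\sim\int_2^TS(v)^{-(L-1)/L}dv\sim\frac{T\,S(T)^{-(L-1)/L}}{1-2\kappa}.\tag{11}
$$

**Step 2: The loss.** Proposition B.3 and $u\ge T\sigma_*^{1-L}$ give

$$
T^p\|\theta-\theta_*\|_\Sigma^2\lesssim s^2S(T)^{(L-1)/L}T^{p-1}.
$$

The right side is $O(T^{-(1-p)/L})$ for $p<1$. For $p\ge1$ it is $O(\delta)$, by (4). The conclusions of Proposition 4.2 on the loss and the residual therefore hold for $\theta$. The continuity and decay of $F$ allow us to replace $T$ by $\tau(t)$.

Finally, invert (11) and substitute into $\mathcal L\sim\frac12c_\nu I_1T^{-p}$. For $p<1$, use $1-2\kappa=\chi/L=p/q$. For $p\ge1$, use $I_1=2^{-p}\Gamma(p+1)$ and $\log T\sim\log\bar t$. The result is $\mathcal L_\infty(\bar t)$. ∎

## D Training-Time Scaling with Multiple Outputs

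In Sections D.1–D.3, constants depend only on $(p,L,C_0)$. We work on $[0,t_1]$, where $t_1=c\tau_1^{1/L}$ and $c$ is chosen last. We may assume $t_1\ge1$. Write

$$
V_k=W_k-W_k(0),\qquad P=W_{L:2},\qquad Q=PP^\top,\qquad \ell(t)=\int_0^t(-\dot{\mathcal L})^{1/2}.
$$

Thus $\ell$ is the length of the path in parameter space. Since $\mathcal L(0)\lesssim1$,

$$
\sum_k\|V_k\|_F^2\le\ell(t)^2\lesssim t,\qquad \|W_k\|_{\rm op}^2\lesssim1+t.\tag{12}
$$

The definition of $\Lambda$ gives $\Lambda(1)=1$ and

$$
N^{1-q}\Lambda(t)\le\Lambda(Nt)\le N^{1-p}\Lambda(t)\qquad(N\ge1).\tag{13}
$$

Minimizing coordinate by coordinate gives, for every $v\in\mathbb R^m$,

$$
v^\top M(\tau)v=\min_{\theta\in\mathbb R^d}\big\{\|B^\top v-\theta\|_\Sigma^2+\|\theta\|^2/\tau\big\}.\tag{14}
$$

### D.1 Layer Geometry

**Lemma D.1.** If $\epsilon$ and $c$ are small enough, then on $[0,t_1]$,

$$
W_kW_k^\top\succeq\tfrac12I,\qquad \Theta\Theta^\top\preceq CQ^{L/(L-1)},\qquad \int_0^t|\langle G,PW_1(0)\rangle|\le C\epsilon\,\ell(t)^2+C .
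$$

**Proof.**

**Step 1: The layers stay nondegenerate.** Since $\dot W_1=P^\top G$, Assumption 5.2 and (12) give

$$
\|\dot W_1(I-\Pi)\|_F\lesssim(1+t)^{(L-1)/2}/\tau_1.\tag{15}
$$

Hence $\|V_1(I-\Pi)\|_{\rm op}\le\epsilon$ if $c$ is small. Every unit vector $x$ then satisfies $\|(I-\Pi)W_1^\top x\|\ge1-3\epsilon$, so $W_1W_1^\top\succeq(1-6\epsilon)I$.

Suppose that $W_kW_k^\top\succeq(1-\epsilon_k)I$. Conservation of the imbalance gives

$$
W_{k+1}^\top W_{k+1}\succeq W_{k+1}(0)^\top W_{k+1}(0)-(\epsilon_k+\epsilon)I .
$$

The top $n_{k+1}$ eigenvalues on the right are at least $1-\epsilon_k-2\epsilon$. Thus $W_{k+1}W_{k+1}^\top\succeq(1-\epsilon_k-2\epsilon)I$. The first claim follows by induction.

**Step 2: The upper layers control the predictor.** We use the following case of Furuta's inequality (Furuta, 1987): if $X\succeq Y\succeq0$ and $n\ge1$, then

$$
(Y^{1/2}X^nY^{1/2})^{1/(n+1)}\succeq Y .
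$$

Let $R_k=W_{L:k}^\top W_{L:k}$. We show by backward induction that

$$
W_k^\top W_k\preceq C(I+R_k)^{1/(L-k+1)} .
$$

This is clear for $k=L$. Assume it for $k+1$, and put $n=L-k$. Conservation gives

$$
Y:=W_kW_k^\top\preceq X:=C(I+R_{k+1})^{1/n}.\tag{16}
$$

Write $W_k=Y^{1/2}O$ with $OO^\top=I$. Conjugating Furuta's inequality by $O$ yields

$$
W_k^\top W_k\preceq(W_k^\top X^nW_k)^{1/(n+1)}\preceq C(W_k^\top W_k+R_k)^{1/(n+1)} .
$$

The scalar bound $Cx^{1/(n+1)}\le x/2+C'$ gives $W_k^\top W_k\preceq R_k+2C'I$. Substitute this on the right, using that $x^{1/(n+1)}$ is operator monotone. This completes the induction.

Now (16) with $k=1$ gives

$$
\Theta\Theta^\top\preceq CP(I+P^\top P)^{1/(L-1)}P^\top=CQ(I+Q)^{1/(L-1)} .
$$

The second claim follows because $Q\succeq2^{1-L}I$.

**Step 3: The initial first layer.** Telescoping gives

$$
PW_1(0)=\Theta(0)+\sum_{k=2}^LW_{L:k+1}V_kW_{k-1:1}(0).
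$$

By Step 1, $\|W_{L:k+1}^\top X\|_F\lesssim\|P^\top X\|_F$ for every matrix $X$. Therefore

$$
|\langle G,PW_1(0)\rangle|\lesssim\tau_1^{-1}+\ell\,\|\dot W_1W_1(0)^\top\|_F\lesssim\tau_1^{-1}+\ell\big(\epsilon\dot\ell+\|\dot W_1(I-\Pi)\|_F\big).
$$

Integrate, using (12), (15) and $t_1^{(L+2)/2}\le\tau_1$. ∎

### D.2 The Upper Bound in Theorem 5.3

We use $\mathcal E=t\mathcal L+\frac12\|V_1\|_F^2$, modelled on the classical Lyapunov function for convex gradient flows. Since $-\dot{\mathcal L}\ge\|\dot W_1\|_F^2=\operatorname{tr}(G^\top QG)$,

$$
\dot{\mathcal E}\le\underbrace{\mathcal L+\langle G,\Theta\rangle-t\operatorname{tr}(G^\top QG)}_{=:\,\mathcal J}+|\langle G,PW_1(0)\rangle|.\tag{17}
$$

Fix a small $\vartheta\in(0,1)$, and put $t_*=2^{L-1}\tau_0/\vartheta$. In Steps 1–3, the time $t\in[t_*,t_1]$ is fixed.

**Step 1: A basis adapted to both $Q$ and $A$.** For $y\in\{\frac12,1,2,4,\dots\}$, let $\mathcal U_y$ be the spectral subspace of $Q^{1/(L-1)}$ for the interval $[y,2y)$. These subspaces decompose $\mathbb R^m$.

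In each $\mathcal U_y$, choose an orthonormal eigenbasis $v_{y1},v_{y2},\dots$ of the compression of $A$, ordered by decreasing eigenvalue. Cauchy interlacing and Lemma D.1 give

$$
v_{yj}^\top Av_{yj}\le\alpha_j,\qquad \|\Theta^\top v_{yj}\|^2\lesssim y^L,\qquad \operatorname{tr}(G^\top QG)\ge\sum_{y,j}y^{L-1}\|G^\top v_{yj}\|^2 .
$$

**Step 2: One direction.** Fix $v=v_{yj}$. Put $\tau=ty^{L-1}$, $e=(B-\Theta)^\top v$ and $\mathcal L_v=\frac12\|e\|_\Sigma^2$. By (12), $\tau\lesssim t^L$. Hence both $\tau$ and $\vartheta\tau$ lie in $[\tau_0,\tau_1]$.

By Step 1, $\mathcal J$ is at most the sum over the basis of

$$
\mathcal J_v=\langle\Sigma e,B^\top v\rangle-\tfrac12\|e\|_\Sigma^2-\tau\|\Sigma e\|^2 .
$$

Maximizing over $e$ gives

$$
\mathcal J_v\le v^\top M(\tau)v\le C_0\tau^{-p}v^\top Av+v^\top E_\tau v .
$$

We bound $\tau^{-p}v^\top Av$ in two ways. By Step 1 it is at most $x_jy^{1-\chi}/t$, where $x_j=\alpha_jt^{1-p}$. On the other hand, Assumption 5.1 and (14), applied at $\vartheta\tau$ with $\theta=\Theta^\top v$, give

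$$
C_0^{-1}(\vartheta\tau)^{-p}v^\top Av\le2\mathcal L_v+\frac{Cy}{\vartheta t}+v^\top E_{\vartheta\tau}v .
$$

Combining the two bounds yields

$$
\mathcal J_v\le2C_0^2\vartheta^p\mathcal L_v+\frac{C_\vartheta}{t}\min\{y,\ x_jy^{1-\chi}\}+Cv^\top(E_\tau+E_{\vartheta\tau})v .
$$

**Step 3: Summation.** Since $\chi>1$, geometric sums give $\sum_y\min\{y,xy^{1-\chi}\}\lesssim\varphi(x)$.

For each $y$, the terms involving $E$ sum to at most $C\operatorname{tr}(E_\tau+E_{\vartheta\tau})$. By (13), this is at most $C_\vartheta\,y^{1-\chi}\Lambda(t)/t$. Hence

$$
\mathcal J\le2C_0^2\vartheta^p\mathcal L+C_\vartheta\Lambda(t)/t.\tag{18}
$$

**Step 4: Closing the estimate.** Put

$$
\Omega(t)=\Lambda(t)+t_*t^{(1-q)/2},\qquad \bar{\mathcal L}=\sup_{1\le t\le t_1}\frac{t\mathcal L(t)}{\Omega(t)}<\infty .
$$

By (13), $\Omega(t)t^{-(1-q)/2}$ is nondecreasing. Therefore

$$
\int_1^t\mathcal L\lesssim\bar{\mathcal L}\,\Omega(t),\qquad \int_1^t\Lambda(v)\frac{dv}{v}\lesssim\Omega(t).
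$$

By Cauchy–Schwarz, the path length over $[2^j,2^{j+1}]$ is at most $(2^j\mathcal L(2^j))^{1/2}$. Summing gives

$$
\ell(t)^2\lesssim(1+\bar{\mathcal L})\,\Omega(t).
$$

For $t\le t_*$, (12) gives $\mathcal E\lesssim t_*$. For larger $t$, integrate (17) from $t_*$, using (18) and Lemma D.1. We obtain

$$
t\mathcal L(t)\le\big[C_\vartheta+C(\vartheta^p+\epsilon)\bar{\mathcal L}\,\big]\Omega(t)\qquad(1\le t\le t_1),
$$

where $C$ is independent of $\vartheta$ and $\epsilon$. Choose these so that $C(\vartheta^p+\epsilon)\le\frac12$. Then $\bar{\mathcal L}\lesssim1$.

Finally, $\Lambda(t)\ge t^{1-q}$ for $t\ge1$. Hence $\Omega\le2\Lambda$ for $t\ge t_0:=t_*^{2/(1-q)}$, and

$$
t\mathcal L(t)+\ell(t)^2\lesssim\Lambda(t)\qquad(t_0\le t\le t_1).\tag{19}
$$

### D.3 The Lower Bound in Theorem 5.3

Fix $t\in[t_0,t_1]$, and put $\hat\Theta=\Theta-\Theta(0)$. Let $r_1\ge\dots\ge r_m$ be its singular values, with orthonormal left singular vectors $v_1,\dots,v_m$.

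**Step 1: A budget for the singular values.** Let $\omega_j$ be the largest of the $j$-th singular values of $V_1,\dots,V_L$. Then $\sum_j\omega_j^2\le\ell^2$.

Remove the top $j-1$ singular components from every $V_k$. This changes $\Theta$ by a matrix of rank at most $L(j-1)$. The new product is within $C\omega_j(1+\omega_j)^{L-1}$ of $\Theta(0)$ in operator norm. Hence $r_{L(j-1)+1}\lesssim\omega_j(1+\omega_j)^{L-1}$, and (19) gives

$$
\sum_i\min\{r_i^2,r_i^{2/L}\}\lesssim\ell^2\lesssim\Lambda(t).\tag{20}
$$

**Step 2: The cost of fitting one direction.** Let $T=Nt$, where $N\ge1$ is a constant chosen below. Put $x_i=T^{1-p}v_i^\top Av_i$, and let $y_i$ be the least power of two with $y_i\ge\max\{1,x_i^{1/\chi}\}$.

Then $x_iy_i^{1-\chi}\asymp\varphi(x_i)$. Also, $\tau^{(i)}:=Ty_i^{L-1}\le(2T)^L$ lies in $[\tau_0,\tau_1]$ if $c$ is small.

Apply Assumption 5.1 and (14) at $\tau^{(i)}$, with $\theta=\hat\Theta^\top v_i$. For a constant $c_1\in(0,1]$ independent of $N$, this gives

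$$
c_1\varphi(x_i)\le T\|(B-\hat\Theta)^\top v_i\|_\Sigma^2+r_i^2y_i^{1-L}+Tv_i^\top E_{\tau^{(i)}}v_i .
$$

The inequality remains true with $\min\{r_i^2,r_i^{2/L}\}$ as its middle term. Indeed, if $r_i^2\le y_i^L$, this minimum is at least $r_i^2y_i^{1-L}$. Otherwise it is at least $y_i\ge\varphi(x_i)$.

**Step 3: Summation.** Since $\varphi$ is concave, Jensen's inequality gives

$$
\sum_i\varphi(x_i)\ge\operatorname{tr}\varphi(T^{1-p}A)=\Lambda(T).
$$

Group the terms involving $E$ by the value of $y_i$. By (13), their total is at most $\epsilon\Lambda(T)\sum_yy^{1-\chi}$. This is at most $\frac{c_1}2\Lambda(T)$ for small $\epsilon$. By (13) and (20),

$$
T\|(B-\hat\Theta)\Sigma^{1/2}\|_F^2\ge\Big(\frac{c_1}{2}N^{1-q}-C\Big)\Lambda(t)\ge\Lambda(t)
$$

once $N$ is large. For small $c$ we also have $\|\Theta(0)\Sigma^{1/2}\|_F^2\le\tau_1^{-2}\le\Lambda(t)/(4T)$. The triangle inequality gives $\mathcal L(t)\ge\Lambda(t)/(8Nt)$. Together with (19), this proves Theorem 5.3. ∎

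### D.4 Proof of Corollary 5.4

**Step 1: The task.** Take $A=\mathrm{diag}(\alpha_j)$. The quantity $\|B\Sigma^{1/2}\|_F^2=\sum_i\lambda_i\beta_i^2$ is bounded.

For $1\le\tau\le d^a$, put $w_i=\lambda_i\beta_i^2/(1+\tau\lambda_i)$ and $\bar w=\sum_iw_i\asymp\tau^{-p}$. Since $b\ge0$, we have $\max_iw_i\lesssim1/\tau$.

Let $J=\min\{m,\lfloor c_2\tau^{1-p}\rfloor\}$, and let $\xi_i\in\{\pm1\}^J$ hold the first $J$ signs of column $i$. For a unit vector $x$, the variables $\langle x,\xi_i\rangle^2$ are independent and uniformly subexponential, with mean one. Bernstein's inequality and a $\frac14$-net of size $9^J$ give

$$
\Pr\Big(\Big\|\sum_iw_i\xi_i\xi_i^\top-\bar wI\Big\|_{\rm op}>\frac{\bar w}2\Big)\le2\cdot9^Je^{-c_3\tau^{1-p}}\le2e^{-c_3\tau^{1-p}/2}
$$

if $c_2$ is small. Take $\tau_0$ to be a large power of two. With probability at least $1-\eta/2$, none of these events occurs for dyadic $\tau\in[\tau_0,d^a]$.

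For such $\tau$, write $M(\tau)=XX^\top$ with $X=B\Sigma^{1/2}(I+\tau\Sigma)^{-1/2}$. Split $X=X_1+X_2$ and $A=A_1+A_2$, where $X_1$ and $A_1$ keep the first $J$ rows. Then

$$
\tfrac12X_1X_1^\top-X_2X_2^\top\preceq M(\tau)\preceq2X_1X_1^\top+2X_2X_2^\top,\qquad \tfrac12\bar wA_1\preceq X_1X_1^\top\preceq\tfrac32\bar wA_1 .
$$

With $E_\tau=2X_2X_2^\top+\bar wA_2$, we get

$$
\tfrac14\bar wA-E_\tau\preceq M(\tau)\preceq3\bar wA+E_\tau,\qquad \operatorname{tr}E_\tau=3\bar w\sum_{j>J}\alpha_j .
$$

The trace vanishes if $J=m$. Otherwise it is $O(\tau^{-p}J^{1-\gamma})$. In that case put $j_*=\tau^{(1-p)/\gamma}$, which is $o(J)$ as $\tau\to\infty$. Then

$$
\Lambda(\tau)/\tau\gtrsim j_*/\tau=\tau^{-p}j_*^{1-\gamma}.
$$

Hence $\tau\operatorname{tr}E_\tau/\Lambda(\tau)$ is as small as we wish once $\tau_0$ is large.

Nondyadic values are covered by $\frac12M(\tau)\preceq M(\tau')\preceq M(\tau)$ for $\tau\le\tau'\le2\tau$. Thus Assumption 5.1 holds for any $\tau_1\le d^a$, with $C_0$ independent of $\eta$ and $\tau_0$.

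**Step 2: The initialization.** Let $\Pi$ project onto the first $\lceil\rho d\rceil$ coordinates. We use the standard bounds on the extreme singular values of Gaussian matrices. With probability tending to one, all singular values of each $W_k(0)$ lie within $2\sqrt\rho$ of $1$, and $\|W_1(0)\Pi\|_{\rm op}\le4\sqrt\rho$. Moreover,

$$
\|\Sigma^{1/2}(I-\Pi)\|_{\rm op}\lesssim d^{-a/2},\qquad \mathbb E\|\Theta(0)\Sigma^{1/2}\|_F^2=\frac{m\operatorname{tr}\Sigma}{d}\lesssim d^{\,\mu-\min\{a,1\}}\log d .
$$

Take $\rho$ small, and let $\tau_1$ be a small positive power of $d$. By Markov's inequality, Assumption 5.2 holds with probability tending to one.

**Step 3: The exponent.** Let $j_*=t^{(1-p)/\gamma}$. It is at most $m$ when $t\le d^{\,c}$ and $c$ is small. Then

$$
\Lambda(t)\asymp\sum_{j\le j_*}\Big(\frac{j_*}{j}\Big)^{\gamma/\chi}+\sum_{j_*<j\le m}\Big(\frac{j_*}{j}\Big)^{\gamma}\asymp
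\begin{cases}j_*^{\gamma/\chi},&\chi<\gamma,\\ j_*\log j_*,&\chi=\gamma,\\ j_*,&\chi>\gamma.\end{cases}
$$

The three cases are $L<L_{\rm c}$, $L=L_{\rm c}$ and $L>L_{\rm c}$. Theorem 5.3 completes the proof. ∎
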